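\documentclass[10pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{ass}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\U}{\mathcal U_\varepsilon}
\newcommand{\M}{\mathcal M_1}
\newcommand{\Hk}{\mathcal H}
\newcommand{\Pp}{\mathrm P}
\newcommand{\Qp}{\mathrm Q}
\newcommand{\D}{\mathrm D}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Bias}{Bias}
\DeclareMathOperator{\Res}{Res}

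\title{On the minimax bias of kernel-based pairwise learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how robust kernel-based pairwise learning can be made by the choice of a
convex loss, when a fraction $\eps$ of the outputs in a location model is arbitrary.
For estimating differences, the absolute loss has exactly the smallest maximal bias.
For ranking, no loss tolerates $\eps\ge 1-1/\sqrt2$, and below this level the usual
losses based on $\sign(y-y')$ are never optimal. Under Gaussian noise and as
$\eps\to0$, the smallest gap that they always rank correctly is $\sqrt2+o(1)$ times the
information-theoretic limit. The best factor over all convex losses is
$1+(\pi^2/6+o(1))/\log(1/\eps)$, and it is attained by deconvolving the
Beurling--Vaaler approximation of the sign function. We obtain the corresponding
constant for every symmetric stable noise distribution. No moments are assumed.
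\end{abstract}

\section{Introduction}

Huber (1964) proved that the median has the smallest maximal bias among equivariant
location estimators when a fraction $\eps$ of the data is arbitrary. For comparing two
samples, Hodges and Lehmann (1963) had proposed the median of all pairwise differences.
It minimizes a U-statistic, and Cl\'emen\c con et al.\ (2008) based the statistical theory
of ranking on minimizers of this kind. We ask Huber's question for pairwise learning:
\emph{how small can the bias be made by choosing the pairwise loss?}

Consider a retailer who orders products by quality, using ratings of which a fraction
$\eps$ is forged for each product. However many ratings are collected, two products of
similar quality may be put in the wrong order. We call the smallest difference in quality
that is always ordered correctly the \emph{resolution} of the method.

Christmann and Zhou (2016) established the robustness of kernel-based pairwise learning
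with prediction functions of one argument. Gensler and Christmann (2020) treated
prediction functions $f(x,x')$ of two arguments and convex Lipschitz continuous losses.
They proved that the influence function is bounded and that the bias is at most
$8\norm k_\infty|L|_1\eps/\lambda$. Consistency requires $\lambda\to0$, and in that limit
this bound gives no information. We study the bias in this limit for their class of
methods, with contaminated outputs, and find that estimation and ranking behave differently.

For estimating differences, the Hodges--Lehmann loss $|y-y'-t|$ is exactly minimax for
every $\eps$ (Theorem~\ref{thm:bias}). For ranking, every convex loss breaks down at
$\eps=1-1/\sqrt2$ or earlier, and none reaches Huber's bound. However, the standard weight
$\sign(y-y')$ can always be improved (Theorem~\ref{thm:res}). Smoothing it by a hyperbolic
tangent, as in Gensler and Christmann (2020, Example 2.2), makes the resolution worse;
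a better weight has to be non-monotone. Our main result, Theorem~\ref{thm:stable}, gives
the optimal resolution for stable noise as $\eps\to0$, including the exact constant in
its distance from Huber's bound. This distance is caused by pairs of two outliers, which
do not enter the influence function.

The closest earlier work concerns particular losses or other criteria. The number
$1-1/\sqrt2$ is the breakdown point of the Hodges--Lehmann estimator (Hodges, 1967).
Werner (2021) studies breakdown points of ranking with linear scoring functions and finds
the same number for the indicator loss in dimension one. Rieder (1981) derives
asymptotically maximin rank tests for shrinking gross error neighbourhoods, and Ferger
(2004) optimizes the kernel of a two-sample U-statistic for local power. Duchi et al.\
(2013) show that common convex pairwise losses are inconsistent for learning scores from
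general preference data. We know of no earlier lower bound on the bias that covers all
convex pairwise losses, and of no such loss that was shown to have a better resolution
than those based on the sign.

Three tools in our proofs are borrowed. Averaging over translations is the Hunt--Stein
argument (Lehmann and Romano, 2005, Section 8.5); the additional work here is to show
that the average does not vanish. Deconvolved score functions are known from measurement
error models (Stefanski, 1989). The extremal function comes from Beurling's work on
one-sided approximation, as developed by Vaaler (1985).

Section~\ref{sec:pre} introduces the methods and the contamination model.
Section~\ref{sec:main} states the results and Section~\ref{sec:disc} discusses their scope.
Known results are collected in Appendix~\ref{app:tools}, and our own are proved in
Appendix~\ref{app:proofs}.

\section{Mathematical prerequisites}\label{sec:pre}

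Let $\X$ be a Polish space with at least two points. The output space is $\R$, and
$\M(\mathcal Z)$ is the set of Borel probability measures on $\mathcal Z$. We write
$\partial^+$ and $\partial^-$ for one-sided derivatives in the last argument.

\begin{ass}\label{ass:method}
Unless stated otherwise, the following holds.
\begin{enumerate}
\item[(i)] The \textbf{loss} $L:(\X\times\R)^2\times\R\to[0,\infty)$ is measurable, and it
is convex and Lipschitz continuous with constant $|L|_1$ in its last argument. There are
$x_1\ne x_2$ and $y,y'$ such that $0$ does not minimize $L(x_1,y,x_2,y',\cdot)$.
\item[(ii)] $k$ is a bounded measurable kernel on $\X^2$. Its reproducing kernel Hilbert
space $\Hk$ is separable and dense in $L_1(\mu)$ for all $\mu\in\M(\X^2)$.
\item[(iii)] $\lambda_n>0$, $\lambda_n\to0$ and $n\lambda_n^2\to\infty$.
\end{enumerate}
\end{ass}

These are the hypotheses of the consistency theorem of Gensler and Christmann (2020,
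Theorem 3.1), except for the last sentence of (i). It only excludes losses for which the
prediction $0$ is always optimal on distinct inputs. No invariance or symmetry of $L$ is
assumed. With the shifted loss $L^*(\cdot,t):=L(\cdot,t)-L(\cdot,0)$, put
\[
\mathcal R_{\Pp}(f):=\E_{\Pp^2}L^*(X,Y,X',Y',f(X,X')),\qquad
f_{\Pp,\lambda}:=\operatorname*{arg\,min}_{f\in\Hk}\ \mathcal R_{\Pp}(f)+\lambda\norm f_\Hk^2 .
\]
The \textbf{regularized pairwise learning (RPL) estimator} is $f_n:=f_{\D_n,\lambda_n}$,
where $\D_n$ is the empirical measure of $n$ independent observations from $\Pp$.
It ranks $x$ above $x'$ if $f_n(x,x')>0$.

\begin{example}\label{ex:weight}
Fix a convex Lipschitz continuous $\varphi:\R\to[0,\infty)$ with derivative
$\varphi'(0)>0$, such as $\log_2(1+e^z)$ or $\max\{0,1+z\}$. A \textbf{weight} is a bounded
odd measurable function $\psi:\R\to\R$ that is not zero almost everywhere. It defines the
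ranking loss
\[
L_\psi(x,y,x',y',t):=\varphi\bigl(-\psi(y-y')\,t\bigr).
\]
Cl\'emen\c con et al.\ (2008) use $\psi=\sign$. Up to the sign convention for $t$, the
smoothed loss of Gensler and Christmann (2020) has $\psi=\tanh(\cdot/\sigma)$.
\end{example}

\begin{ass}\label{ass:noise}
The noise variables $\xi,\xi'$ are independent with a density $p$ that is continuous, even
and strictly decreasing on $[0,\infty)$.
\end{ass}

Let $F$ and $G$ be the distribution functions of $\xi$ and $\xi-\xi'$, and let $N_a$ be the
law of $a+\xi$. For $\eps\in(0,1/2)$, the gross error neighbourhood of $N_a$ is
\[
\U(a):=\{(1-\eps)N_a+\eps\mu:\mu\in\M(\R)\}.
\]
The model $\mathcal P_\eps$ consists of all pairs $(\Pp,m)$ such that
$\Pp\in\M(\X\times\R)$, the function $m:\X\to\R$ is bounded and measurable, and
$\Pp(\cdot\,|\,x)\in\U(m(x))$ for all $x$. We write $d_m(x,x'):=m(x)-m(x')$.
Only the outputs are contaminated. If the contamination could also choose the inputs, it
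could give a rare input two equally plausible locations, and the quantities in the next
definition would be infinite for every method.

\begin{definition}
Let $(f_n)$ be any sequence of estimators $f_n:\X^2\to\R$.
\begin{enumerate}
\item[(a)] Its \textbf{maximal bias} $\Bias_\eps$ is the infimum of all $B>0$ such that
$\Pp_X^2(|f_n-d_m|\ge B)\to0$ in probability for all $(\Pp,m)\in\mathcal P_\eps$.
\item[(b)] Its \textbf{resolution} $\Res_\eps$ is the infimum of all $\Delta>0$ such that
$\Pp_X^2(|d_m|\ge\Delta,\ f_nd_m\le0)\to0$ in probability for all $(\Pp,m)\in\mathcal P_\eps$.
\end{enumerate}
Here $\inf\emptyset=\infty$. For the RPL estimator with loss $L$ we write $\Bias_\eps(L)$
and $\Res_\eps(L)$.
\end{definition}

Clearly $\Res_\eps\le\Bias_\eps$. Put $\eps^*:=1-1/\sqrt2$ and
\[
B_1(\eps):=2F^{-1}\Bigl(\frac1{2(1-\eps)}\Bigr),\qquad
B_2(\eps):=G^{-1}\Bigl(\frac1{2(1-\eps)^2}\Bigr),
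\]
where $B_2(\eps):=\infty$ for $\eps\ge\eps^*$. As $\eps\to0$, we have
$B_1(\eps)\sim\eps/p(0)$ and $B_2(\eps)\sim\eps/\int p^2$. Our benchmark is the theorem of
Huber (1964), restated for this model.

\begin{proposition}[Huber's bound]\label{prop:huber}
Every sequence of estimators has $\Res_\eps\ge B_1(\eps)$. A difference of two estimated
conditional medians attains $\Bias_\eps=\Res_\eps=B_1(\eps)$.
\end{proposition}

\section{Main Results}\label{sec:main}

The results hold for every fixed choice of $k$ and $(\lambda_n)$ in
Assumption~\ref{ass:method}. The loss may depend on $p$ and $\eps$. We begin with the
estimation of differences.

\begin{theorem}[Minimax bias]\label{thm:bias}
For every $\eps\in(0,1/2)$ and every loss $L$, we have $\Bias_\eps(L)\ge B_2(\eps)$.
Equality holds for $L(x,y,x',y',t)=|y-y'-t|$.
\end{theorem}

The same curve limits the ranking losses with monotone weights.

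\begin{proposition}[Monotone weights]\label{prop:mono}
Let $\eps<\eps^*$ and let $\psi$ be a non-decreasing weight with $\sup\psi=1$. Then
$\Res_\eps(L_\psi)\ge B_2(\eps)$, with equality if and only if $\psi=\sign$.
\end{proposition}

The loss $L_\psi$ is convex whether or not $\psi$ is monotone, and this leaves room for
improvement. Define the \textbf{optimal resolution}
\[
\Delta^*(\eps):=\inf_L\Res_\eps(L),
\]
where the infimum runs over all losses in Assumption~\ref{ass:method}(i).

\begin{theorem}[Bounds for the resolution]\label{thm:res}\leavevmode
\begin{enumerate}
\item[(i)] If $\eps\ge\eps^*$, then $\Delta^*(\eps)=\infty$.
\item[(ii)] If $0<\eps<\eps^*$, then $B_1(\eps)<\Delta^*(\eps)<B_2(\eps)$.
\end{enumerate}
\end{theorem}

We now locate $\Delta^*$ between these two curves for symmetric $\alpha$-stable noise,
for which $B_2(\eps)/B_1(\eps)\to2^{1/\alpha}$ as $\eps\to0$. The construction uses the function
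\begin{equation}\label{eq:vaaler}
h^*(x):=\Bigl(\frac{\sin\pi x}{\pi}\Bigr)^2
\Bigl(\sum_{j\in\mathbb Z}\frac{\sign(j)}{(x-j)^2}+\frac2x\Bigr)
\end{equation}
of Vaaler (1985), extended continuously to the integers.

\begin{theorem}[Optimal resolution for stable noise]\label{thm:stable}
Let $\E e^{i\omega\xi}=e^{-|\omega|^\alpha}$ with $0<\alpha\le2$. Then, as $\eps\to0$,
\[
\frac{\Delta^*(\eps)}{B_1(\eps)}=1+\frac{c_\alpha+o(1)}{(\log(1/\eps))^{2/\alpha}},
\qquad c_\alpha:=\frac{\pi^2\,\Gamma(3/\alpha)}{3\,\Gamma(1/\alpha)} .
\]
This expansion is attained by losses $L_\psi$ with continuous weights that solve
$(\psi*p)(u)=h^*(\beta u/(2\pi))$ for a suitable $\beta\sim(\log(1/\eps))^{1/\alpha}$.
\end{theorem}

The ratio does not depend on the scale of the noise. For Gaussian noise its excess over
$1$ is asymptotically $\pi^2/(6\log(1/\eps))$, whereas the sign weight gives the limiting
ratio $\sqrt2$. For Cauchy noise the excess is asymptotically $2\pi^2/(3\log^2(1/\eps))$,
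whereas the sign weight gives the limiting ratio $2$. With the logistic $\varphi$, the new
losses are continuous and have bounded first and second derivatives in $t$, as required
for the robustness results of Gensler and Christmann (2020, Assumption 3.3).

The lower bounds on the resolution also apply to differences of scores,
$f(x,x')=\tilde f(x)-\tilde f(x')$, with any amount of regularization.

\begin{corollary}[Antisymmetric prediction functions]\label{cor:anti}
Replace Assumption~\ref{ass:method}(ii) and (iii) by the requirements that $k$ is bounded
and measurable, that $f(x,x')=-f(x',x)$ for all $f\in\Hk$, and that $\lambda_n>0$. Then
Theorem~\ref{thm:res}(i), the first inequality in Theorem~\ref{thm:res}(ii), and the lower
bound in Theorem~\ref{thm:stable} remain true.
\end{corollary}

\section{Discussion}\label{sec:disc}

Under contamination, the law of a pair of observations is
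$(1-\eps)^2\Pp^2+\eps(1-\eps)(\Pp\otimes\Qp+\Qp\otimes\Pp)+\eps^2\Qp^2$.
The influence function ignores the last term. If it were absent, the construction for
Theorem~\ref{thm:stable} could be used with $\beta\to\infty$ and would give the resolution
$B_1(\eps)(1+O(\eps^2))$. But deconvolution makes the weight large, and pairs of outliers
can exploit a weight that is much larger than $1/\eps$. This restricts the usable
frequencies and produces the logarithmic term.

Our lower bounds concern a loss that does not change with $n$, and a prediction that is
read from the single number $f_n(x,x')$. The second condition is needed. With the loss
$|y-t|$, the combination $f_n(x,x')-f_n(x',x)$ is a difference of two median regressions
and attains Huber's bound. The results therefore measure the cost of learning each
comparison directly.

The weights in Theorem~\ref{thm:stable} require knowledge of $p$ and $\eps$. They can be
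large, and we make no claim about their variance in finite samples. The best compromise
between variance and resolution remains open, as does the exact value of $\Delta^*(\eps)$
for fixed $\eps<\eps^*$.

\appendix
\numberwithin{theorem}{subsection}
\section{Appendix}

\subsection{Important definitions, theorems and lemmas}\label{app:tools}

We use the following part of the representer theorem of Gensler and Christmann (2020,
Theorem 2.22). Here $\Phi$ is the canonical feature map of $k$.

\begin{theorem}\label{thm:rep}
For all $\Pp$ and $\lambda>0$ there is a measurable
$h:(\X\times\R)^2\to[-|L|_1,|L|_1]$ such that, for all $\Qp\in\M(\X\times\R)$,
\[
\norm{f_{\Pp,\lambda}-f_{\Qp,\lambda}}_\Hk\le
\lambda^{-1}\norm{\E_{\Pp^2}h\Phi-\E_{\Qp^2}h\Phi}_\Hk .
\]
\end{theorem}

We write $\hat K(\omega):=\int K(u)e^{-i\omega u}\dd u$. The \textbf{spectrum} of a
tempered distribution is the support of its Fourier transform. Part (i) of the next lemma
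is Wiener's division theorem (Katznelson, 2004, Section VIII.6). Part (ii) follows from the
Cauchy--Schwarz inequality and Plancherel's theorem.

\begin{lemma}\label{lem:wiener}
Let $\zeta\in C_c^\infty(\R)$.
\begin{enumerate}
\item[(i)] If $\hat p$ has no zeros, then $\zeta/\hat p=\hat K$ for some $K\in L_1(\R)$.
\item[(ii)] If $\hat K=\zeta$, then $\norm K_1\le\norm\zeta_2+\norm{\zeta'}_2$.
\end{enumerate}
\end{lemma}

The next lemma is the known solution of the problem of minorizing $|x|$ by band-limited
functions; see Graham and Vaaler (1981) and Littmann (2006). We include a proof of the form we need.

\begin{lemma}\label{lem:extremal}
Let $h\in L_\infty(\R)$ be odd with $|h|\le1$ and spectrum in $[-\beta,\beta]$. Then
\[
\int_0^\infty x\,(1-h(x))\dd x\ge\frac{\pi^2}{3\beta^2}.
\]
The function $h(x)=h^*(\beta x/(2\pi))$ satisfies the hypotheses and gives equality.
\end{lemma}

\begin{proof}
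By scaling, let $\beta=2\pi$. The function $Z(x):=|x|-xh(x)$ is even and non-negative, and
we may assume that it is integrable. Away from the origin the Fourier transform of $|x|$ is
$-2/\omega^2$. Since $\hat Z$ is continuous, $\hat Z(\omega)=-2/\omega^2$ for
$|\omega|\ge2\pi$. Comparing Fourier coefficients gives, for almost all $x$,
\[
\sum_{j\in\mathbb Z}Z(x+j)=\int Z-\sum_{j\ne0}\frac{e^{2\pi ijx}}{2\pi^2j^2}.
\]
The right side is continuous, hence non-negative everywhere. At $x=0$ this gives
$\int Z\ge1/6$, which is the claimed inequality.

The odd function $h^*$ is the bounded pointwise limit of the partial sums in
\eqref{eq:vaaler}, so its spectrum lies in $[-2\pi,2\pi]$. From
$\sum_j(x-j)^{-2}=\pi^2/\sin^2\pi x$ we get, for $x>0$,
\[
1-h^*(x)=2\Bigl(\frac{\sin\pi x}\pi\Bigr)^2
\Bigl[\frac1{2x^2}+\sum_{j\ge1}\frac1{(x+j)^2}-\frac1x\Bigr].
\]
The bracket is the error of the trapezoidal rule for $\int_x^\infty s^{-2}\dd s$. It lies
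in $[0,1/(2x^2)]$ and is $O(x^{-3})$ as $x\to\infty$. Thus $|h^*|\le1$. Moreover, for
$h=h^*$ the periodization of $Z$ is continuous and vanishes at $0$, so $\int Z=1/6$.
\end{proof}

\begin{lemma}\label{lem:stable}
Let $\hat p(\omega)=e^{-|\omega|^\alpha}$ and $\kappa:=\Gamma(3/\alpha)/\Gamma(1/\alpha)$.
Then $p$ satisfies Assumption~\ref{ass:noise} and is smooth with integrable derivatives.
The function $\rho:=-p'/p(0)$ is a probability density on $(0,\infty)$ with
$\rho(u)\le\kappa u$ and $\rho(u)/u\to\kappa$ as $u\to0$.
\end{lemma}

\begin{proof}
The density $p$ is a scale mixture of centred normal densities (Feller, 1971, Section VI.2),
so it is strictly decreasing on $[0,\infty)$. Fourier inversion shows that $p$ is smooth and
that $|p''|\le-p''(0)=\kappa p(0)$. Finally, $p'\in L_1$, and $p$ is the $j$-fold
convolution of a rescaled copy of itself. Hence $p^{(j)}\in L_1$.
\end{proof}

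\subsection{Proofs}\label{app:proofs}

Throughout, $r:=\eps/(1-\eps)$. We have $2F(B_1/2)-1=r$ and, for $\eps<\eps^*$,
$2G(B_2)-1=2r+r^2$. For a weight $\psi$ we write
\[
\chi:=\psi*p,\qquad\Psi:=\psi*p*p .
\]
Both functions are bounded, odd and continuous. For $\psi=\sign$ they equal $2F-1$ and
$2G-1$. Every bounded odd function $v$ satisfies
\begin{equation}\label{eq:odd}
(v*p)(d)=\int_0^\infty v(u)\bigl(p(u-d)-p(u+d)\bigr)\dd u,
\end{equation}
and the difference of densities is positive for $u,d>0$. So if a weight $v$ is non-negative
on $(0,\infty)$, then $v*p$ and $v*p*p$ are positive there.

Let $Y$ and $Y'$ be independent with laws in $\U(a)$ and $\U(b)$, and put $d:=a-b$. Write the
two contaminating distributions as the laws of $b-U$ and $a+V$, with $U$ and $V$
independent. Expanding the product measure gives
\begin{equation}\label{eq:expand}
(1-\eps)^{-2}\,\E\psi(Y-Y')=\Psi(d)-r\,\E\chi(U)-r\,\E\chi(V)-r^2\,\E\psi(U+V+d).
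\end{equation}

The first two lemmas are used for the upper bounds.

\begin{lemma}\label{lem:cons}
Let $C(x,x',t):=\iint L^*(x,y,x',y',t)\,\Pp(\mathrm dy|x)\,\Pp(\mathrm dy'|x')$ be bounded
below, and let $\tau:\X^2\to\R$ be measurable. Then the $\Pp_X^2$-measures of
\[
\{f_n\le\tau,\ \partial^+C(\cdot,\tau)<0\}\quad\text{and}\quad
\{f_n\ge\tau,\ \partial^-C(\cdot,\tau)>0\}
\]
tend to zero in probability.
\end{lemma}

\begin{proof}
Apply Theorem~\ref{thm:rep} with $\lambda=\lambda_n$ and $\Qp=\D_n$. The quantity
$\norm{\E_{\D_n^2}h\Phi-\E_{\Pp^2}h\Phi}_\Hk^2$ is an average of $n^4$ uniformly bounded
inner products. Those with four distinct indices have mean zero, so its expectation is
$O(1/n)$. Hence $\norm{f_n-f_{\Pp,\lambda_n}}_\Hk\to0$ in probability.

Next, $\mathcal R_\Pp(f_{\Pp,\lambda_n})\le\mathcal R_\Pp(f)+\lambda_n\norm f_\Hk^2$ for all
$f\in\Hk$. By denseness and Lipschitz continuity, $\mathcal R_\Pp(f_{\Pp,\lambda_n})$
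therefore tends to the infimum of $\mathcal R_\Pp$ over $L_1(\Pp_X^2)$. This infimum is
$\int C^*\dd\Pp_X^2$, where $C^*:=\inf_tC(\cdot,t)$, because $C^*$ is a decreasing limit of
minima over finitely many rational $t$. Thus $\int(C(\cdot,f_n)-C^*)\dd\Pp_X^2\to0$ in
probability. On both sets in the statement, convexity gives
$C(\cdot,f_n)-C^*\ge C(\cdot,\tau)-C^*>0$. The middle term does not depend on $n$, and
the claim follows.
\end{proof}

\begin{lemma}\label{lem:suff}
Let $\psi$ be a weight such that
\begin{equation}\label{eq:suff}
\Psi(d)>r\chi(u)+r\chi(v)+r^2\psi(u+v+d)\qquad\text{for all }d\ge\Delta\text{ and }u,v\in\R .
\end{equation}
Then $\Res_\eps(L_\psi)\le\Delta$.
\end{lemma}

\begin{proof}
We have $C\ge-\varphi(0)$, and the derivative of $C(x,x',\cdot)$ at $0$ is
$-\varphi'(0)\,\E[\psi(Y-Y')\,|\,x,x']$. By \eqref{eq:expand} it is negative if
$d_m\ge\Delta$, and by oddness it is positive if $d_m\le-\Delta$. Apply
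Lemma~\ref{lem:cons} with $\tau=0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:huber}]
Let $a:=B_1/2$. Then
\begin{equation}\label{eq:lfd}
p_0(y):=(1-\eps)\max\{p(y-a),p(y+a)\}
\end{equation}
is the density of a law $\mu_0\in\U(a)\cap\U(-a)$. Let $\Pp_X$ be uniform on two points,
both with conditional law $\mu_0$. This $\Pp$ is compatible with the differences $B_1$ and
$-B_1$, which proves the lower bound.

For the upper bound use the loss $|y-t|$. For $c>a$ we have
$\partial^+C(x,x',m(x)-c)\le1-2(1-\eps)F(c)<0$, and likewise
$\partial^-C(x,x',m(x)+c)>0$. Since $m$ is bounded and $|C(\cdot,t)|\le|t|$, the function
$C$ is bounded below. By Lemma~\ref{lem:cons}, $\Pp_X^2(|f_n(x,x')-m(x)|\ge c)\to0$ in
probability. So $f_n(x,x')-f_n(x',x)$ has maximal bias at most $B_1$.
\end{proof}

For the lower bounds we reduce an arbitrary loss to a weight. For bounded measurable
$g:\R^2\to\R$, put $g[\mu,\nu]:=\iint g(y,y')\,\mu(\mathrm dy)\,\nu(\mathrm dy')$ and
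$\norm g:=\sup|g|$. We call $g$ \textbf{$\Delta$-separating} if
\[
g[\mu,\nu]\ge0\ge g[\nu,\mu]\qquad\text{whenever }\mu\in\U(a),\ \nu\in\U(b),\ a-b\ge\Delta .
\]
With $x_1,x_2$ from Assumption~\ref{ass:method}(i), define
\[
g_t(y,y'):=-\partial^+L(x_1,y+t,x_2,y',t).
\]
Then $\norm{g_t}\le|L|_1$ and $g_0\not\equiv0$. Convexity of $L$ gives
\begin{equation}\label{eq:monot}
g_t(y+s,y')\ge g_{t+s}(y,y')\qquad\text{for all }s\ge0 .
\end{equation}

\begin{lemma}\label{lem:nec}
If $\Res_\eps(L)<\Delta$, then $g_0$ is $\Delta$-separating. If $\Bias_\eps(L)<\Delta$,
then $g_t$ is $\Delta$-separating for every $t\in\R$.
\end{lemma}

\begin{proof}
We first show that $\lambda_n\norm{f_n}_\Hk\to0$ in probability. Put
$c:=|L|_1\norm k_\infty$. Comparing $f_n$ with $0$ gives
$\lambda_n\norm{f_n}_\Hk^2\le\E_{\D_n^2}\min\{L(\cdot,0),c\norm{f_n}_\Hk\}$. Hence
$\lambda_n\norm{f_n}_\Hk\ge\eta>0$ implies
$\eta\le\E_{\D_n^2}\min\{\lambda_nL(\cdot,0)/\eta,\,c\}$. The expectation of the right side
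tends to zero by dominated convergence.

Given $t$ and $\mu,\nu\in\M(\R)$, let $\Pp_X$ be uniform on $\{x_1,x_2\}$. Let
$\Pp(\cdot|x_1)$ be $\mu$ shifted by $t$, and let $\Pp(\cdot|x_2)=\nu$. By denseness there
is an $e\in\Hk$ that equals $1$ at $(x_1,x_2)$ and $0$ at the other three points of
$\{x_1,x_2\}^2$. The law of large numbers for bounded V-statistics gives
\[
Z_n:=-\E_{\D_n^2}\bigl[e(X,X')\,\partial^+L(x_1,Y,x_2,Y',t)\bigr]\to\tfrac14\,g_t[\mu,\nu]
\]
in probability. The directional derivatives of the regularized empirical risk at $f_n$ are
non-negative. If $f_n(x_1,x_2)>t$, then the direction $-e$ and the inequality
$\partial^-L(\cdot,f_n(x_1,x_2))\ge\partial^+L(\cdot,t)$ give
$Z_n\ge2\lambda_n\langle f_n,e\rangle_\Hk$. If $f_n(x_1,x_2)<t$, the direction $e$ gives
$Z_n\le2\lambda_n\langle f_n,e\rangle_\Hk$ in the same way.

Now let $\mu\in\U(a)$ and $\nu\in\U(b)$, and take $t=0$ for the first assertion. If
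$a-b\ge\Delta$, the hypothesis implies $f_n(x_1,x_2)>t$ with probability tending to one,
so $g_t[\mu,\nu]\ge0$. If $a-b\le-\Delta$, it implies $f_n(x_1,x_2)<t$ with probability
tending to one, so $g_t[\mu,\nu]\le0$.
\end{proof}

The next lemma ensures that averaging a separating function over translations does not give zero.

\begin{lemma}\label{lem:nondeg}
Let $g\not\equiv0$ be $\Delta$-separating. Then $\inf g<0<\sup g$. Moreover, with
$w(y,y'):=g(y,y')-g(y',y)$ and $W(s):=w[N_{s+\Delta},N_s]$,
\[
W(s-\Delta)+W(s)+W(s+\Delta)\ge r^2\norm w\ge\tfrac12r^2\eps^2\norm g
\qquad\text{for all }s\in\R .
\]
\end{lemma}

\begin{proof}
Put $\mu:=(1-\eps)N_\Delta+\eps\delta_y$ and $\nu:=(1-\eps)N_0+\eps\delta_{y'}$. If $g\le0$,
then $0\le g[\mu,\nu]\le\eps^2g(y,y')$ for all $y,y'$, so $g\equiv0$. The case $g\ge0$ is
excluded in the same way by $g[\nu,\mu]\le0$. Next, expand
\[
\eps^2g(y,y')=g[\mu-(1-\eps)N_\Delta,\ \nu-(1-\eps)N_0]
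\]
into four terms. For $\mu'\in\U(\Delta)$ and $\nu'\in\U(0)$ we have
$0\le g[\mu',\nu']\le w[\mu',\nu']\le\norm w$. Two terms enter with each sign, so
$\eps^2\norm g\le2\norm w$.

For all $s\in\R$ and arbitrary $\mu,\nu\in\M(\R)$, separation gives
\begin{equation}\label{eq:four}
w[N_{s+\Delta}+r\mu,\ N_s+r\nu]\ge0 .
\end{equation}
Since $w$ is antisymmetric, the choice $\nu=N_s$ yields $r\,w[N_s,\mu]\le W(s)$, and the
choice $\mu=N_{s+\Delta}$ yields $r\,w[\nu,N_{s+\Delta}]\le W(s)$. We use the first of these
bounds at $s+\Delta$ and the second at $s-\Delta$ for the mixed terms of \eqref{eq:four}.
This gives
\[
0\le W(s)+W(s+\Delta)+W(s-\Delta)+r^2w[\mu,\nu].
\]
It remains to take Dirac measures and to note that $\inf w=-\norm w$.
\end{proof}

We call a weight $\psi$ \textbf{$\Delta$-feasible} if $\E\psi(Y-Y')\ge0$ whenever $Y,Y'$ are
independent with laws in $\U(a)$ and $\U(b)$, $a-b\ge\Delta$, and at least one of them has a
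density. This property is unaffected by changing $\psi$ on a null set. By
\eqref{eq:expand}, it means that
\begin{equation}\label{eq:feas}
\Psi(d)\ge r\,\E\chi(U)+r\,\E\chi(V)+r^2\,\E\psi(U+V+d)
\end{equation}
for all $d\ge\Delta$ and all independent $U,V$ of which at least one has a density.

\begin{proposition}\label{prop:reduce}\leavevmode
\begin{enumerate}
\item[(i)] If some $g_0\not\equiv0$ is $\Delta$-separating, in particular if
$\Res_\eps(L)<\Delta$, then there is a $\Delta$-feasible weight.
\item[(ii)] If $\Bias_\eps(L)<\Delta$, then there is a non-decreasing $\Delta$-feasible weight.
\item[(iii)] Every $\Delta$-feasible weight satisfies $r^2\norm\psi_{L_\infty}\le2\Psi(\Delta)$.
In particular, $\Psi(\Delta)>0$ and $\sup\chi>0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\pi_T$ be $\delta_0$ in case (i) and the uniform distribution on $[-T,T]$ in case (ii).
There is a $c>0$, independent of $T$, with $\norm{g_t}\ge c$ on the support of $\pi_T$. In
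case (ii) this holds because \eqref{eq:monot} and Lemma~\ref{lem:nondeg} give
$\inf g_t\le\inf g_0<0$ for $t\ge0$ and $\sup g_t\ge\sup g_0>0$ for $t\le0$. The functions
\[
\gamma_T(u):=\int\frac1{2T}\int_{-T}^Tg_t(s+u,s)\dd s\,\pi_T(\mathrm dt)
\]
are uniformly bounded. Along some sequence $T\to\infty$ they therefore converge in the
weak$^*$ topology of $L_\infty(\R)$ to a function $\gamma$. Put $\psi(u):=\gamma(u)-\gamma(-u)$.

Let $Y,Y'$ be independent, one of them with a density. Then $Y-Y'$ has a density, and
\[
\E\gamma(Y-Y')=\lim\E\gamma_T(Y-Y')
=\lim\int\frac1{2T}\int_{-T}^T\E g_t(Y+s,Y'+s)\dd s\,\pi_T(\mathrm dt).
\]
Indeed, shifting the range of $s$ by $Y'$ changes the average by at most a constant times
$\min\{1,|Y'|/T\}$. The same formula holds with $Y$ and $Y'$ exchanged. Each $g_t$ that
occurs is $\Delta$-separating, so $\E\psi(Y-Y')\ge0$ for all $Y,Y'$ in the definition of
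feasibility. Taking $Y\sim N_\Delta$ and $Y'\sim N_0$ and averaging the inequality of
Lemma~\ref{lem:nondeg}, we get $3\Psi(\Delta)\ge r^2\eps^2c/2>0$. Thus $\psi$ is a
$\Delta$-feasible weight.

In case (ii), \eqref{eq:monot} gives $\gamma_T(u+s)\ge\gamma_T(u)-|L|_1s/T$ for $s>0$.
Hence $\gamma(\cdot+s)\ge\gamma$ almost everywhere for each $s>0$. So $\gamma$ has a
non-decreasing version, and then $\psi$ is non-decreasing too.

For (iii), use \eqref{eq:feas} with $d=\Delta$, $U=u$ and $V=\xi-\Delta$. Then
$\E\chi(V)=-\Psi(\Delta)$ and $\E\psi(U+V+d)=\chi(u)$, which gives
$r\norm\chi_\infty\le\Psi(\Delta)$. Now take $U=0$ and any $V$ with a density. We obtain
$r^2\E\psi(V+\Delta)\le\Psi(\Delta)+r\norm\chi_\infty\le2\Psi(\Delta)$, and $\psi$ is odd.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bias}]
Let $\Bias_\eps(L)<\Delta$. Take $\psi$ from Proposition~\ref{prop:reduce}(ii), scaled so
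that $\sup\psi=1$. Let $U$ and $V$ tend to $+\infty$ in \eqref{eq:feas}, and apply
\eqref{eq:odd} twice to $\sign-\psi$. This gives
\begin{equation}\label{eq:chain}
2r+r^2\le\Psi(\Delta)\le2G(\Delta)-1 .
\end{equation}
Hence $\eps<\eps^*$ and $\Delta\ge B_2$.

Conversely, let $\eps<\eps^*$ and $B>B_2$, and use the loss $|y-y'-t|$. Both outputs are
uncontaminated with probability $(1-\eps)^2$, so
\[
\partial^+C(\cdot,d_m-B)\le1-2(1-\eps)^2G(B)<0,\qquad
\partial^-C(\cdot,d_m+B)\ge2(1-\eps)^2G(B)-1>0 .
\]
Thus $C$ is minimized in $[d_m-B,d_m+B]$ and is bounded below. Lemma~\ref{lem:cons} with
$\tau=d_m\pm B$ shows that the maximal bias is at most $B$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mono}]
On $[0,\infty)$ the function $\Psi$ increases strictly from $0$ towards $1$. Let $\Delta_0$
solve $\Psi(\Delta_0)=2r+r^2$. Lemma~\ref{lem:suff} applies to every $\Delta>\Delta_0$. If
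$\Res_\eps(L_\psi)<\Delta$, then $g_0=\varphi'(0)\psi(y-y')$ is $\Delta$-separating, so
$\psi$ is $\Delta$-feasible, and \eqref{eq:chain} gives $\Delta\ge\Delta_0$. Hence
$\Res_\eps(L_\psi)=\Delta_0$. For $\psi=\sign$ this is $B_2$. Otherwise $\Psi<2G-1$ on
$(0,\infty)$ by \eqref{eq:odd}, and $\Delta_0>B_2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:res}]
(i) The neighbourhoods grow with $\eps$, so let $\eps=\eps^*$, that is, $2r+r^2=1$. If
$\Delta^*(\eps)<\infty$, there is a $\Delta$-feasible weight $\psi$ for some $\Delta$. Put
$M:=\sup\chi>0$. Let $V_T$ be uniform on $[0,T]$, and choose a sequence $T\to\infty$ along
which $\E\psi(V_T)$ converges to some $I$. Then $\E\psi(Z+V_T)\to I$ for every fixed random
variable $Z$ independent of $V_T$.

Integrate \eqref{eq:feas} over $d=\Delta+V_T$ and let $T\to\infty$. This gives
$I\ge r\E\chi(U)+r\E\chi(V)+r^2I$. Since $\chi$ is continuous, both expectations can be
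made arbitrarily close to $M$. Thus $(1-r^2)I\ge2rM$, which means $I\ge M$. Now use
\eqref{eq:feas} with $d=\Delta$ and $V=V_T$. We get
\[
\Psi(\Delta)\ge rM+rI+r^2I\ge M .
\]
But $\Psi(\Delta)=(\chi*p)(\Delta)<M$, because $p>0$ and $\chi(0)=0$. This is a contradiction.

(ii) \emph{First inequality.} Suppose that $\Delta^*(\eps)\le B_1$. Then there are
$\Delta_j\downarrow B_1$ and $\Delta_j$-feasible weights $\psi_j$ with
$\norm{\psi_j}_{L_\infty}=1$. Let $\psi$ be a weak$^*$ limit along a subsequence.
Translation is continuous in $L_1(\R)$. Hence Proposition~\ref{prop:reduce}(iii) gives
$\Psi(B_1)\ge r^2/2$, and the inequalities $\E\psi_j(Y+\Delta_j-B_1-Y')\ge0$ pass to the
limit. So $\psi$ is a $B_1$-feasible weight.

Let $a$, $p_0$ and $\mu_0$ be as in \eqref{eq:lfd}. We can write
\[
\mu_0=(1-\eps)N_a+\eps\mu_-=(1-\eps)N_{-a}+\eps\mu_+,
\]
where $\mu_-$ has a positive density on $(-\infty,0)$ and $\mu_+$ has a positive density on
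$(0,\infty)$. The function $v:=\psi*p_0$ is continuous and odd. Feasibility with
$Y'\sim\mu_0$ gives $\int v\dd\mu\ge0=\int v\dd\mu_0$ for all $\mu\in\U(a)$. Therefore
$\int v\dd\mu_-=\inf v$, so $v=\inf v$ on $(-\infty,0]$. As $v$ is odd, it follows that
$v\equiv0$.

Next let $v_1(y'):=\chi(a-y')$. Feasibility with $Y\sim N_a$ gives $\int v_1\dd\nu\ge0$ for
all $\nu\in\U(-a)$, while $\int v_1\dd\mu_0=\int v\dd N_a=0$. By the same argument,
$v_1=\inf v_1=-\sup\chi$ on $(0,\infty)$. Since $v_1(a)=0$, we get $\sup\chi=0$. This
contradicts Proposition~\ref{prop:reduce}(iii).

\emph{Second inequality.} Let $v_0:=\sign\cdot\mathbf 1_{[-1,1]}$ and
$\psi:=\sign+\eta v_0$ with $\eta>0$. Then $\chi=2F-1+\eta\,v_0*p$. The function $2F-1$ is
bounded away from $1$ on each half-line $(-\infty,R]$, and $v_0*p$ vanishes at infinity.
Hence $\sup\chi\le1+o(\eta)$ as $\eta\to0$.

We claim that the right side of \eqref{eq:suff} is at most $2r+r^2+o(\eta)$, uniformly in
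$u$, $v$ and $d\ge0$. This is clear if $\psi(u+v+d)\le1$. Otherwise $u+v+d\le1$, so
$\min\{u,v\}\le1/2$. The right side is then at most $r(2F(1/2)-1)+r+r^2+O(\eta)$, which is
below $2r+r^2$ for small $\eta$.

On the left side, $\Psi=2G-1+\eta\,v_0*p*p$. By \eqref{eq:odd}, the function $v_0*p*p$ is
positive on $(0,\infty)$. Let $c>0$ be its minimum on $[B_2/2,B_2+1]$. Fix $\eta$ so small
that the right side of \eqref{eq:suff} is at most $2r+r^2+c\eta/2$ and that this number is
below $2G(B_2+1)-1$. Choose $\Delta\in[B_2/2,B_2)$ with $2G(\Delta)-1>2r+r^2-c\eta/2$. Then
\eqref{eq:suff} holds for $\Delta\le d\le B_2+1$ and for $d\ge B_2+1$. So
$\Res_\eps(L_\psi)\le\Delta<B_2$.
\end{proof}

For Theorem~\ref{thm:stable}, let $p$ be stable and put
\[
\Omega:=(\log(1/\eps))^{1/\alpha},\qquad\text{so that}\qquad
\hat p(\theta\Omega)=\eps^{\theta^\alpha}\quad\text{for }\theta>0 .
\]
We write $S_\Omega(u):=\Omega S(\Omega u)$. Asymptotic statements refer to $\eps\to0$.

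\begin{lemma}\label{lem:fourier}\leavevmode
\begin{enumerate}
\item[(i)] For fixed $\theta\in(0,1)$ there are even real functions $K=K_\eps$ with
$\norm K_1=O(\eps^{-1}\Omega^{-3})$ such that $\hat K\hat p$ lies in $C_c^\infty(\R)$ and
equals $1$ near $[-\theta\Omega,\theta\Omega]$.
\item[(ii)] If $\hat S\in C_c^\infty(\R\setminus[-1,1])$ is fixed, then
$\norm{p*S_\Omega}_1=o(\eps)$.
\item[(iii)] Let $V$ have a fixed smooth density with integrable derivatives. If
$\norm\psi_{L_\infty}=O(1/\eps)$ and $\norm{\psi*p}_\infty\le1$, then
$\sup_u|\E\psi(u+V)|=O(\eps^{-1}\Omega^{-3})$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For $s\ge0$ let $\zeta_s:\R\to[0,1]$ be smooth and even with $|\zeta_s'|\le2$, equal to
$1$ on $[-s-1,s+1]$ and to $0$ outside $[-s-2,s+2]$. Put
\[
\hat K:=\zeta_{\theta\Omega}/\hat p=\zeta_0/\hat p+(\zeta_{\theta\Omega}-\zeta_0)/\hat p .
\]
By Lemma~\ref{lem:wiener}(i), the first summand is the transform of a fixed integrable
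function. The second vanishes on $[-1,1]$ and is smooth. By Lemma~\ref{lem:wiener}(ii), it
contributes $O(\Omega^2e^{(\theta\Omega+2)^\alpha})=\eps^{-\theta^\alpha+o(1)}$ to
$\norm K_1$. This is enough, since $\theta<1$.

(ii) The support of $\hat S$ lies in $\{|\omega|\ge\theta\}$ for some $\theta>1$.
Lemma~\ref{lem:wiener}(ii) gives $\norm{p*S_\Omega}_1=O(\Omega^2\eps^{\theta^\alpha})$.

(iii) Let $q$ be the density of $-V$, so that $\E\psi(u+V)=(\psi*q)(u)$. Choose $S$ with
$\hat S\in C_c^\infty((-1/2,1/2))$ and $\hat S=1$ near $0$. Take $K$ from (i) with
$\theta=1/2$. Then $S_\Omega=p*K*S_\Omega$, and hence
$\norm{\psi*S_\Omega*q}_\infty\le\norm K_1\norm S_1$. The function $S$ has integral $1$ and
vanishing first and second moments. Taylor's formula therefore gives
\[
\norm{q-S_\Omega*q}_1\le\Omega^{-3}\norm{q'''}_1\int|u|^3|S(u)|\dd u .
\]
Multiply this by $\norm\psi_{L_\infty}$ and add the two bounds.
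\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
We use $\kappa$ and $\rho$ from Lemma~\ref{lem:stable}, so $c_\alpha=\kappa\pi^2/3$. Since
$2F(d)-1=2p(0)d+O(d^3)$, we have $B_1=(r/p(0))(1+O(r^2))$. For fixed $c>0$ put
\[
\Delta:=\frac r{p(0)}\bigl(1+c\,\Omega^{-2}\bigr).
\]
It suffices to prove, for all small $\eps$, that $\Delta^*(\eps)\le\Delta$ if $c>c_\alpha$
and that $\Delta^*(\eps)\ge\Delta$ if $c<c_\alpha$.

\emph{Upper bound.} Let $c>c_\alpha$. Choose $\theta\in(0,1)$ with $c_\alpha\theta^{-2}<c$,
and put $\beta:=\theta\Omega$. With $K$ from Lemma~\ref{lem:fourier}(i), define
\[
\psi:=K*h^*\bigl(\beta\,\cdot/(2\pi)\bigr).
\]
This function is continuous and odd, and $\norm\psi_\infty\le\norm K_1$. Since
$\hat K\hat p=1$ near $[-\beta,\beta]$, we have $\chi(u)=h^*(\beta u/(2\pi))$. In
particular $|\chi|\le1$, so the right side of \eqref{eq:suff} is at most
\begin{equation}\label{eq:rhs}
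2r+r^2\norm K_1=2r\bigl(1+O(\Omega^{-3})\bigr).
\end{equation}
For the left side, \eqref{eq:odd} gives
\[
\Psi(d)=2F(d)-1-\int_0^\infty(1-\chi(u))\bigl(p(u-d)-p(u+d)\bigr)\dd u .
\]
For $d\ge1$ this is at least $2F(1)-1-p(0)\int_0^\infty(1-\chi)=2F(1)-1-O(1/\Omega)$, which
exceeds \eqref{eq:rhs} for small $\eps$. For $0\le d\le1$ we use
\[
p(u-d)-p(u+d)=p(0)\int_{|u-d|}^{u+d}\rho\le2\kappa p(0)\,u\,d
\]
and the equality case of Lemma~\ref{lem:extremal}. They yield
\[
\Psi(d)\ge2F(d)-1-2p(0)\,c_\alpha\beta^{-2}d .
\]
This lower bound is concave in $d$, so on $[\Delta,1]$ it suffices to check the endpoints.
At $d=1$ it tends to $2F(1)-1>0$. At $d=\Delta$ it equals
\[
2r\bigl(1+(c-c_\alpha\theta^{-2})\Omega^{-2}+O(\Omega^{-4})\bigr).
\]
Both values exceed \eqref{eq:rhs} for small $\eps$. Lemma~\ref{lem:suff} gives
$\Res_\eps(L_\psi)\le\Delta$. Letting $c\downarrow c_\alpha$ and $\theta\uparrow1$
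slowly enough as $\eps\to0$ gives the weights described in the theorem.

\emph{Lower bound.} Suppose that $\Delta^*(\eps)<\Delta$ along a sequence $\eps\to0$. We
show that $c\ge c_\alpha$. By Proposition~\ref{prop:reduce}, there are $\Delta$-feasible
weights $\psi=\psi_\eps$ with $\sup\chi=1$. By \eqref{eq:odd}, we have
$\Psi(\Delta)\le2F(\Delta)-1=O(r)$. So Proposition~\ref{prop:reduce}(iii) gives
\begin{equation}\label{eq:size}
\norm\psi_{L_\infty}=O(1/\eps).
\end{equation}

\emph{Step 1: smooth contaminations.} Put $A:=\int_0^\infty(1-\chi)\rho\ge0$. Then
$\Psi(0)=0$, $\Psi'(0)=2p(0)(1-A)$ and $|\Psi''|\le\norm{p''}_1$. Hence
\[
\Psi(\Delta)/r\le2-2A+2c\,\Omega^{-2}+O(r).
\]
Fix a smooth compactly supported $\zeta:\R\to[0,1]$ that equals $1$ near $0$ and satisfies
$z:=\int_0^\infty\zeta\rho\le1/3$. Let $V$ have the density $(1-\zeta)\rho/(1-z)$ on
$(0,\infty)$. This density is smooth on $\R$ with integrable derivatives, and
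\[
\E(1-\chi(V))=\frac{A-J}{1-z},\qquad\text{where}\quad J:=\int_0^\infty(1-\chi)\,\zeta\rho\ge0 .
\]
By \eqref{eq:size} and Lemma~\ref{lem:fourier}(iii), the last term of \eqref{eq:feas} is
$O(r\Omega^{-3})$, uniformly in the law of $U$. Dividing \eqref{eq:feas} at $d=\Delta$ by
$r$, we obtain
\begin{equation}\label{eq:key}
\E(1-\chi(U))+\frac{A-J}{1-z}\ge2A-2c\,\Omega^{-2}-O(\Omega^{-3}).
\end{equation}
First take constants $U$ for which $\chi(U)$ approaches $1$. The left side then approaches a
number that is at most $3A/2$, so $A\le4c\,\Omega^{-2}+O(\Omega^{-3})$. Next let $U$ be an
independent copy of $V$. Then \eqref{eq:key} gives
\begin{equation}\label{eq:J}
J\le zA+(1-z)c\,\Omega^{-2}+O(\Omega^{-3})\le(1+3z)c\,\Omega^{-2}+O(\Omega^{-3}).
\end{equation}

\emph{Step 2: rescaling.} Put $h_\eps(x):=\chi(x/\Omega)$. Along a subsequence, $h_\eps$
converges in the weak$^*$ topology to an odd function $h$ with $|h|\le1$. For $S$ as in
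Lemma~\ref{lem:fourier}(ii), the bound \eqref{eq:size} gives
\[
\int h_\eps S=\int\chi S_\Omega=\int\psi\cdot(p*S_\Omega)\to0 .
\]
So the spectrum of $h$ lies in $[-1,1]$. Fix $R>0$. For small $\eps$ we have $\zeta=1$ on
$[0,R/\Omega]$, and $\Omega\rho(x/\Omega)\to\kappa x$ uniformly on $[0,R]$. Hence
\[
\Omega^2J\ge\int_0^R(1-h_\eps(x))\,\Omega\rho(x/\Omega)\dd x\to\kappa\int_0^Rx\,(1-h(x))\dd x .
\]
Combine this with \eqref{eq:J}, let $R\to\infty$, and apply Lemma~\ref{lem:extremal} with
$\beta=1$. We get $(1+3z)c\ge\kappa\pi^2/3=c_\alpha$. Since $z$ can be chosen arbitrarily
small, $c\ge c_\alpha$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:anti}]
The three lower bounds use only the existence of a $\Delta$-feasible weight whenever
$\Res_\eps(L)<\Delta$. By Proposition~\ref{prop:reduce}(i), it suffices to find a non-zero
$\Delta$-separating function. Put
\[
g(y,y'):=\partial^+L(x_2,y',x_1,y,0)-\partial^+L(x_1,y,x_2,y',0).
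\]
Let $\Pp_X$ be uniform on $\{x_1,x_2\}$ with conditional laws $\mu$ and $\nu$. Put
$t_n:=f_n(x_1,x_2)$ and $Z_n:=\E_{\D_n^2}[\mathbf 1\{X=x_1,X'=x_2\}\,g(Y,Y')]$. Convexity of
$L$, antisymmetry of $f_n$ and comparison with the zero function give
\[
-t_nZ_n\le\mathcal R_{\D_n}(f_n)\le-\lambda_n\norm{f_n}_\Hk^2 .
\]
So $t_nZ_n>0$ whenever $t_n\ne0$, and $Z_n\to g[\mu,\nu]/4$ in probability. If
$\mu\in\U(a)$, $\nu\in\U(b)$ and $|a-b|\ge\Delta$, then $t_n$ has the sign of $a-b$ with
probability tending to one. Hence $g\not\equiv0$, and $g$ is $\Delta$-separating.
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Christmann, A. and Zhou, D.-X. (2016). On the robustness of regularized pairwise learning
methods based on kernels. \emph{J. Complexity} 37, 1--33.

Cl\'emen\c con, S., Lugosi, G. and Vayatis, N. (2008). Ranking and empirical minimization of
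U-statistics. \emph{Ann. Statist.} 36, 844--874.

Duchi, J. C., Mackey, L. and Jordan, M. I. (2013). The asymptotics of ranking algorithms.
\emph{Ann. Statist.} 41, 2292--2323.

Feller, W. (1971). \emph{An Introduction to Probability Theory and Its Applications},
Vol.~II, 2nd ed. Wiley.

Ferger, D. (2004). Maximal asymptotic power and efficiency of two-sample tests based on
generalized U-statistics. \emph{Metrika} 60, 33--57.

Gensler, P. and Christmann, A. (2020). On the robustness of kernel-based pairwise learning.
arXiv:2010.15527.

Graham, S. W. and Vaaler, J. D. (1981). A class of extremal functions for the Fourier
transform. \emph{Trans. Amer. Math. Soc.} 265, 283--302.

Hodges, J. L. (1967). Efficiency in normal samples and tolerance of extreme values for some
estimates of location. \emph{Proc. Fifth Berkeley Symp. Math. Statist. Probab.} 1, 163--186.

Hodges, J. L. and Lehmann, E. L. (1963). Estimates of location based on rank tests.
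\emph{Ann. Math. Statist.} 34, 598--611.

Huber, P. J. (1964). Robust estimation of a location parameter.
\emph{Ann. Math. Statist.} 35, 73--101.

Katznelson, Y. (2004). \emph{An Introduction to Harmonic Analysis}, 3rd ed.
Cambridge University Press.

Lehmann, E. L. and Romano, J. P. (2005). \emph{Testing Statistical Hypotheses}, 3rd ed. Springer.

Littmann, F. (2006). Entire majorants via Euler--Maclaurin summation.
\emph{Trans. Amer. Math. Soc.} 358, 2821--2836.

Rieder, H. (1981). Robustness of one- and two-sample rank tests against gross errors.
\emph{Ann. Statist.} 9, 245--265.

Stefanski, L. A. (1989). Unbiased estimation of a nonlinear function of a normal mean with
application to measurement error models. \emph{Comm. Statist. Theory Methods} 18, 4335--4358.

Vaaler, J. D. (1985). Some extremal functions in Fourier analysis.
\emph{Bull. Amer. Math. Soc.} 12, 183--216.

Werner, T. (2021). Quantitative robustness of instance ranking problems. arXiv:2103.07198.

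\endgroup
\end{document}
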